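# Stochastic linear–quadratic adaptive control: A dither-free scheme for fractional Brownian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certainty-equivalence scheme is given for a completely observed linear system with unknown $(A,B)$, positive definite quadratic cost, and full-rank fractional Brownian noise of any Hurst index $H\in(0,1)$. Its estimates minimize the optimal cost subject to a bound on a likelihood gradient, as Levanony and Caines proposed for $H=1/2$, but the bound grows slowly instead of vanishing. No dither, stabilizing gain or prior parameter bound is used. For every stabilizable pair, the estimates are strongly consistent and the long-run cost is almost surely optimal. If $H\ne1/2$ and $B$ has full column rank, the regret against the stationary optimal trajectory is almost surely $O(\log T)$. No policy improves this order on a parameter set of positive measure.

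## I. INTRODUCTION

A certainty-equivalence controller can settle on a wrong model, because the data it generates need not reveal the error. Kumar and Becker [14] countered this by favouring models with a low optimal cost. Campi and Kumar [3] applied the idea to discrete-time linear–quadratic (LQ) problems with a known compact parameter set. Abbasi-Yadkori and Szepesvári [1] obtained regret bounds for a related optimistic rule.

Levanony and Caines [16] gave a continuous-time version, built on the geometry of Polderman [22]. They minimize the optimal cost $J(\theta)$ over the models whose log-likelihood gradient has norm at most $\delta_t$, where $\delta_t\downarrow0$. Their main result, Corollary 5.3, asserts strong consistency and optimal long-run cost without dither. It concerns Brownian noise and stabilizable systems outside a Lebesgue null set. It assumes that a strong solution exists and that the information matrix becomes nonsingular, and it gives no rate. This programme is continued in [2, 17].

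With injected excitation, the Brownian problem is solved for controllable systems in [5] and for stabilizable systems in [18]; finite-time bounds appear in [23]. In discrete time with white noise, the minimax regret has order $\sqrt T$ up to logarithms [24], and this rate is attained almost surely in [20]. Polylogarithmic regret is known when part of the model is given [4, 19], or when the optimal controller is assumed to be persistently exciting [15]. For fractional noise, the problem with known parameters is treated in [7, 12]. The closest adaptive result we know of concerns a scalar system [6].

We consider
$$dx_t=(Ax_t+Bu_t)\,dt+\Sigma\,d\xi_t ,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,$$
where $\xi$ is a fractional Brownian motion of index $H$ and $\Sigma$ is invertible. All of $A,B,\Sigma,H$ are unknown. Regret is the excess cost over the stationary optimal trajectory driven by the same noise. We prove three results.

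1. For **every** $H\in(0,1)$ and **every** stabilizable pair, one dither-free scheme is well posed, strongly consistent and almost surely optimal (Theorem 5.2).
2. If $H\neq1/2$ and $\operatorname{rank}B=m$, its estimation error is $O(\sqrt{\log\log t/t})$ and its regret is $O(\log T)$, almost surely (Theorem 5.3).
3. For any policy and almost every parameter, regret $o(\log T)$ has probability zero (Theorem 5.4).

The reason for the second result is that the optimal input is a semimartingale for every $H$, whereas for $H\ne1/2$ no nonzero linear combination of the state coordinates is one. The linear relation between state and input that obstructs identification under Brownian noise therefore disappears.

Our scheme modifies that of [16]. The tolerance grows, which ensures that some feasible model lies near the true one. We also add a ridge term and a data-dependent size constraint, and we update at discrete times by a variant of the determinant rule of [1]. We use no theorem of [16] and make no claim about vanishing tolerances. The scheme remains conceptual: it stores the past and solves $O(\log T)$ nonconvex problems by time $T$.

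Section II states the problem and solves it for known parameters. Section III constructs the sets of approximate likelihood maximizers. Section IV identifies the indistinguishable models. Section V defines the scheme and proves the three results.

## II. PROBLEM STATEMENT

Let $w$ be a two-sided standard Brownian motion in $\mathbb R^n$, and let $\mathcal F_t=\sigma(w_s:s\le t)$ for $t\ge0$. Put $d=H-\frac12$. Following [21], let
$$\xi_t=\frac1{\Gamma(1+d)}\int_{\mathbb R}\big[(t-s)_+^d-(-s)_+^d\big]\,dw_s .$$

Our scheme uses $u=0$ on $[0,2)$. Let $\Delta x$ run over the increments of $x$ on the partition of $[0,1]$ with mesh $2^{-j}$. Then $2^{j(2H-1)}\sum\Delta x\,\Delta x^\top$ converges a.s. to $\Sigma\Sigma^\top$ times the variance of a coordinate of $\xi_1$ [8]; the drift is negligible. Thus $H$ and $\Sigma\Sigma^\top$ are known at time 1. After a change of state coordinates, we may take $H$ as known and write
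$$dx_t=\theta\phi_t\,dt+d\xi_t,\qquad \theta=[A,B],\qquad \phi=\begin{bmatrix}x\\u\end{bmatrix}, \tag{II.1}$$
with $x_0$ deterministic. The cost is
$$J_T=\int_0^T(x^\top Qx+|u|^2)\,dt,\qquad Q\succ0\text{ known}.$$
The true parameter $\theta^*$ belongs to the open dense set $\mathcal S$ of stabilizable pairs.

**Conventions.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_T$ for the norm of $L^2(0,T)$. Positive constants $c,C$ may depend on the sample path, but not on time. A function $G(s)$, analytic for $\operatorname{Re}s>0$, acts causally on signals on $[0,\infty)$ by multiplying Laplace transforms. Plancherel's theorem gives
$$\|Gf\|_T\le e\sup_{\operatorname{Re}s\ge1/T}|G(s)|\;\|f\|_T. \tag{II.2}$$

A stationary process $f_t=\int_{-\infty}^tg(t-s)dw_s$ is said to have transfer function $\hat g$, the Laplace transform of $g$. If $G$ has an integrable kernel, the ergodic theorem gives
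$$\frac1T\int_0^T(Gf)(Gf)^\top dt\to\frac1{2\pi}\int_{\mathbb R}(G\hat g)(G\hat g)^*(i\omega)\,d\omega\quad\text{a.s.} \tag{II.3}$$
The omitted past of $f$ does not affect this limit, since its contribution is controlled by the tail of the kernel.

**Known parameters.** The feedback-plus-prediction form of the optimal control is known [7, 12]. We derive the version needed here. For $\theta\in\mathcal S$, let $V\succ0$ solve
$$A^\top V+VA-VBB^\top V+Q=0,$$
and put
$$K=B^\top V,\qquad F=A-BK,\qquad M=-F^\top,\qquad Z=M^{-d}V .$$
These matrices are real-analytic in $\theta$, $F$ is Hurwitz, and $Z$ is invertible. Define
$$\kappa_\theta(\lambda)=\frac{\sin\pi d}{\pi}\lambda^d(\lambda I+M)^{-1}Z,\qquad
\Pi_\theta(s)=\int_0^\infty\frac{\kappa_\theta(\lambda)}{s+\lambda}\,d\lambda=(sI-M)^{-1}(s^dZ-V). \tag{II.4}$$
The last equality is the matrix form of
$$\frac{\sin\pi d}\pi\int_0^\infty\frac{\lambda^d\,d\lambda}{(\lambda+s)(\lambda+a)}=\frac{s^d-a^d}{s-a}.$$
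Locally uniformly in $\theta$, the function $\kappa_\theta$ and its $\theta$-derivatives are bounded by $C\lambda^d/(1+\lambda)$.

Let
$$z^\lambda_t=\int_{-\infty}^te^{-\lambda(t-s)}d\xi_s,\qquad p_t^\theta=\int_0^\infty\kappa_\theta(\lambda)z_t^\lambda\,d\lambda .$$
The first integral is defined by parts and has transfer function $s^{-d}/(s+\lambda)$. The second converges locally uniformly in $t$, because $\xi$ is locally Hölder of every order below $H$ and grows as $O(|t|^{H+\varepsilon})$.

Let $x^\theta$ be the stationary solution of $dx=(Fx-BB^\top p^\theta)dt+d\xi$, and set
$$y^\theta=Vx^\theta+p^\theta,\qquad u^\theta=-B^\top y^\theta.$$
Then $\phi^\theta=(x^\theta,u^\theta)$ solves (II.1). Its transfer function is $s^{-d}G_\theta$, where
$$G^x=(sI-F)^{-1}(I-BB^\top\Pi_\theta),\qquad G^y=VG^x+\Pi_\theta,\qquad G_\theta=\begin{bmatrix}G^x\\-B^\top G^y\end{bmatrix}.$$
The integral in (II.4) yields, locally uniformly in $\theta$,
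$$|\Pi_\theta(s)|+|G_\theta(s)|\le C\,\frac{1+|s|^d}{1+|s|},\qquad\operatorname{Re}s>0. \tag{II.5}$$
Since $|d|<1/2$, both $G_\theta$ and $s^{-d}G_\theta$ have square integrable kernels. Hence
$$J(\theta)=\mathbb E\big[(x_0^\theta)^\top Qx^\theta_0+|u_0^\theta|^2\big]$$
is finite and, by dominated convergence, continuous. For $H=1/2$ we have $p^\theta=0$ and $J=\operatorname{tr}V$.

From (II.4) and $VF=-A^\top V-Q$ we obtain
$$(sI+A^\top)G^y=s^dZ-QG^x. \tag{II.6}$$
Multiplying by $s^{-d}$ and applying the stochastic Fubini theorem gives
$$dy^\theta=-(A^\top y^\theta+Qx^\theta)\,dt+Z\,dw. \tag{II.7}$$

For a trajectory $\phi$ of system $\theta$, the *regret* is $R_T=J_T(\phi)-J_T(\phi^\theta)$. Also put $E_T=J_T(\phi-\phi^\theta)$.

**Lemma 2.1.** Let $u$ be $\mathcal F_t$-progressive and locally square integrable, and let the initial state be $\mathcal F_0$-measurable. For each $\varepsilon>0$, almost surely,
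$$|R_T-E_T|\le\varepsilon E_T+C(1+|y_T^\theta|^2),\qquad |y^\theta_T|^2=O(\log T). \tag{II.8}$$
In particular, $\liminf J_T/T\ge J(\theta)$, and $J_T/T\to J(\theta)$ whenever $E_T=o(T)$.

*Proof.* Put $\tilde x=x-x^\theta$ and $\tilde u=u-u^\theta$. Then $\dot{\tilde x}=A\tilde x+B\tilde u$, so $|\tilde x_T|^2\le C(1+E_T)$. Expanding the cost and using (II.7),
$$R_T=E_T+2\int_0^T\tilde x^\top Z\,dw-2\big[\tilde x^\top y^\theta\big]_0^T .$$
The martingale has bracket at most $CE_T$. The martingale strong law and Young's inequality give the first bound. The second holds for every continuous stationary Gaussian process. Finally, $J_T(\phi^\theta)/T\to J(\theta)$ by ergodicity. ∎

## III. APPROXIMATE MAXIMUM LIKELIHOOD ESTIMATION

As in likelihood theory for fractional processes [11], we first whiten the data. Let $D^d$ be the Riemann–Liouville operator with symbol $s^d$. For $d<0$ it is convolution with $t^{-d-1}/\Gamma(-d)$. For $d>0$ it is the inverse of $D^{-d}$. It is causal and commutes with convolutions. Put
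$$\chi(t,\sigma)=\frac{\sin\pi d}\pi\,\frac{(\sigma/t)^d}{t+\sigma},\qquad \rho_t=\int_{-\infty}^0\chi(t,-s)\,dw_s .$$

**Lemma 3.1.**

(i) On $[0,\infty)$, $(D^d\xi)_t=w_t+\int_0^t\rho_s\,ds$. The process $e^{\tau/2}\rho_{e^\tau}$ is stationary Gaussian, and $\int_1^T|\rho|^2dt=O(\log T)$ a.s.

(ii) If $f$ and $D^df$ belong to $L^2(0,b)$, then for $0\le a<b$ and every $T$,
$$\|D^d(1_{[a,b)}f)\|_T\le 2(1+|\tan\pi d|)\,\|D^df\|_b .$$

*Proof.* The case $d=0$ is trivial. Otherwise we use the beta integral
$$\int_0^t\frac{(t-s)^{\alpha-1}s^{\beta-1}}{(s+\sigma)^{\alpha+\beta}}\,ds=\frac{\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)}\,\frac{t^{\alpha+\beta-1}}{\sigma^{\alpha}(t+\sigma)^{\beta}}. \tag{III.1}$$

(i) Take $(\alpha,\beta)=(d,1-d)$ if $d>0$, and $(-d,1)$ if $d<0$. This shows that $D^d$ maps $(t+\sigma)^{d-1}/\Gamma(d)$ to $\chi(t,\sigma)$. Split the integral defining $\xi_t$ at $s=0$. By stochastic Fubini, $D^d$ maps the part over $s>0$ to $w$ and the remaining part to $\int\rho$. Stationarity follows from Brownian scaling, and the last claim from Birkhoff's theorem.

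(ii) Let $g=D^df$ and $\tau\le b$. By Fubini and (III.1) with $(\alpha,\beta)=(|d|,1-|d|)$, the function $D^d(1_{[0,\tau)}f)$ equals $g$ before $\tau$, and equals
$$-\int_0^\tau\chi(t-\tau,\tau-s)g(s)\,ds$$
at $t>\tau$. The kernel $\chi$ is homogeneous of degree $-1$. By [10, Theorem 319], its operator norm on $L^2(0,\infty)$ is at most
$$\int_0^\infty|\chi(1,\sigma)|\sigma^{-1/2}d\sigma=|\tan\pi d|.$$
Now subtract the cases $\tau=a$ and $\tau=b$. ∎

The observable processes $Y=D^d(x-x_0)$ and $\psi=D^d\phi$ therefore satisfy
$$dY=\theta^*\psi\,dt+dw+\rho\,dt.$$
For $t\ge2$ define
$$\Phi_t=I+\int_1^t\psi\psi^\top ds,\qquad L_t(\theta)=\int_1^t(\theta\psi)^\top dY-\tfrac12\operatorname{tr}(\theta\Phi_t\theta^\top),$$
$$r_t=t+\operatorname{tr}\Phi_t,\qquad\delta_t=(\log r_t)^2,\qquad\mathcal A_t=\{\theta:|\nabla L_t(\theta)|\le\delta_t\}.$$
Thus $L_t$ is a ridge-penalized log-likelihood that ignores $\rho$. The set $\mathcal A_t$ is a solid ellipsoid of diameter $2\delta_t/\lambda_{\min}(\Phi_t)$. Moreover,
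$$\nabla L_t(\theta)=\mu_t+(\theta^*-\theta)\Phi_t,\qquad \mu_t=N_t+\int_1^t\rho\psi^\top ds-\theta^*,\qquad N_t=\int_1^tdw\,\psi^\top. \tag{III.2}$$

**Lemma 3.2.** Suppose that $\psi$ is adapted and locally square integrable on $[0,t_\infty)$, where $t_\infty$ is an increasing limit of stopping times. Almost surely, for $2\le t<t_\infty$:

(i) every $\theta\in\mathcal A_t$ satisfies $|(\theta^*-\theta)\Phi_t^{1/2}|^2\le C(1+|\theta^*-\theta|)\delta_t$;

(ii) once $r_t$ is large enough, $\mathcal A_t$ contains a point within $C(\log r_t)^{-1/2}$ of $\theta^*$.

*Proof.* The process $(\det\Phi_t)^{-n/2}\exp(\frac12|N_t\Phi_t^{-1/2}|^2)$ is a standard Gaussian mixture of exponential supermartingales, so it is a.s. bounded. Bessel's inequality gives
$$\Big|\int_1^t\rho\psi^\top ds\,\Phi_t^{-1/2}\Big|^2\le\int_1^t|\rho|^2ds.$$
Hence $|\mu_t\Phi_t^{-1/2}|^2\le C\log r_t$. Taking the inner product of (III.2) with $\theta^*-\theta$ proves (i).

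For (ii), take $\theta=\theta^*+\mu_t(\Phi_t+\delta_tI)^{-1}$. Then $|\theta-\theta^*|^2\le C\log r_t/\delta_t$ and $\nabla L_t(\theta)=\delta_t(\theta-\theta^*)$. ∎

The controller sees no data before time 0. For a path $f$ on $[0,\infty)$ we therefore define
$$P_\theta[f]_t=\int_0^\infty\kappa_\theta(\lambda)\int_0^te^{-\lambda(t-s)}df_s\,d\lambda .$$
For absolutely continuous $f$ this equals $\Pi_\theta\dot f$, a convolution with a locally integrable kernel. Let $\bar p^\theta=P_\theta[\xi]$. Let $\bar\phi^\theta=(\bar x^\theta,\bar u^\theta)$ be the trajectory of system $\theta$ started at 0 under $u=-Kx-B^\top\bar p^\theta$.

We also use the filter $h(s)=s/(s+1)^2$. Since $s^{-d}h(s)$ is bounded, (II.2) gives, for every constant matrix $\Delta$,
$$\|\Delta h\phi\|_T\le C\|\Delta\psi\|_T\le C|\Delta\Phi_T^{1/2}|. \tag{III.3}$$

**Lemma 3.3.** Almost surely, the following hold for $T\ge2$, with $C$ uniform over $\theta,\theta'$ in any compact subset of $\mathcal S$:
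$$\|(\bar p^\theta,\bar\phi^\theta)\|_T+\|D^d(\bar p^\theta,\bar\phi^\theta)\|_T\le C\sqrt T,\qquad\sup_{t\le T}|\bar x^\theta_t|\le CT^{1/4}, \tag{III.4}$$
$$\|\bar p^\theta-\bar p^{\theta'}\|_T+\|\bar\phi^\theta-\bar\phi^{\theta'}\|_T\le C\sqrt T\,|\theta-\theta'|. \tag{III.5}$$
For each fixed $\theta$, almost surely,
$$\|p^\theta-\bar p^\theta\|_T^2+\|\phi^\theta-\bar\phi^\theta\|_T^2=O(\log T). \tag{III.6}$$
Almost surely, for all $\theta\in\mathcal S$ simultaneously,
$$\frac1T\int_0^T(h\bar\phi^\theta)(h\bar\phi^\theta)^\top dt\to W(\theta):=\frac1{2\pi}\int_{\mathbb R}|\omega|^{-2d}\big(|h|^2G_\theta G_\theta^*\big)(i\omega)\,d\omega. \tag{III.7}$$

*Proof.* Let $\bar z^\lambda_t=z^\lambda_t-e^{-\lambda t}z^\lambda_0$, so that $\bar p^\theta=\int\kappa_\theta\bar z^\lambda d\lambda$. Put
$$\alpha_\lambda=|z_0^\lambda|+\sup_{T>0}\Big(\frac1T\int_0^T|z^\lambda|^4dt\Big)^{1/4},\qquad\beta_\lambda=\sup_{T>0}\frac{\|D^d\bar z^\lambda\|_T}{\sqrt T}.$$
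The maximal ergodic theorem gives $\mathbb E\alpha_1<\infty$.

By Lemma 3.1,
$$(D^d\bar z^1)_t=\int_0^te^{-(t-s)}(dw_s+\rho_s\,ds).$$
The maximal ergodic theorem again controls the $w$ part. The $\rho$ part is bounded by $\int_0^1|\rho|+(\int_1^\infty|\rho|^4)^{1/4}$, which has finite mean. Thus $\mathbb E\beta_1<\infty$.

Self-similarity gives $\mathbb E\alpha_\lambda=\lambda^{-H}\mathbb E\alpha_1$ and $\mathbb E\beta_\lambda=\lambda^{-1/2}\mathbb E\beta_1$. Consequently
$$\int_0^\infty\frac{\lambda^d}{1+\lambda}(\alpha_\lambda+\beta_\lambda)\,d\lambda<\infty\quad\text{a.s.} \tag{III.8}$$
Minkowski's inequality now proves (III.4) and (III.5) for $\bar p^\theta$, together with $\|\bar p^\theta\|_{L^4(0,T)}\le CT^{1/4}$. The bounds pass to $\bar\phi^\theta$ through
$$\bar x^\theta=\bar z^1+(sI-F)^{-1}\big[(F+I)\bar z^1-BB^\top\bar p^\theta\big].$$
For the supremum, use Hölder's inequality and $|\bar z_t^1|^2=O(\log t)$.

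Next,
$$|p_t^\theta-\bar p_t^\theta|\le C\zeta_t,\qquad \zeta_t=\int_0^\infty\lambda^de^{-\lambda t}|z_0^\lambda|\,d\lambda.$$
By scaling, $e^{\tau/2}\zeta_{e^\tau}$ is stationary and square integrable, so $\int_1^T\zeta^2dt=O(\log T)$. Also, $p^\theta-\bar p^\theta$ is continuous on $[0,1]$. Since $F$ is Hurwitz, (III.6) follows.

Finally, (III.6) and (II.3) give (III.7) on a countable dense set. It extends to all $\theta$ by (III.5) and the continuity of $W$. ∎

## IV. GEOMETRIC PROPERTIES

A model $\theta'$ reproduces the optimal trajectory of $\theta$ exactly when $(\theta'-\theta)G_\theta\equiv0$. The counterpart of the limit set of [16] is therefore
$$\mathcal I=\{\theta\in\mathcal S:(\theta^*-\theta)G_\theta\equiv0\}.$$

**Lemma 4.1.** Let $H\ne1/2$ and $\theta\in\mathcal S$. A constant matrix $\Delta=[\Delta_A,\Delta_B]$ satisfies $\Delta G_\theta\equiv0$ if and only if $\Delta_A=0$ and $\Delta_BB^\top=0$. In particular, $W(\theta)\succ0$ if and only if $\operatorname{rank}B=m$.

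*Proof.* The relation reads $\Delta_AG^x=\Delta_BB^\top G^y$. As $s\to+\infty$, we have $sG^x\to I$ and, by (II.6), $s^{1-d}G^y\to Z$.

If $d>0$, multiply the relation by $s^{1-d}$ to get $\Delta_BB^\top=0$, and then by $s$ to get $\Delta_A=0$. If $d<0$, take these two steps in the opposite order. The converse is immediate. ∎

Thus, for $H\ne1/2$, the set $\mathcal I$ consists of the stabilizable pairs $[A^*,B^*P]$ with $P$ an orthogonal projection. A self-confirming model can be wrong only by declaring some input directions useless.

The next result shows how a cost bias removes the remaining ambiguity. For $H=1/2$ it is a form of Polderman's observation [22].

**Lemma 4.2.** Let $H\in(0,1)$, and let $\theta\ne\theta'$ belong to $\mathcal S$. If $(\theta'-\theta)G_\theta\equiv0$, then $J(\theta')<J(\theta)$.

*Proof.* The process $\phi^\theta$ is a trajectory of system $\theta'$. Apply Lemma 2.1 to that system, divide by $T$, and let $T\to\infty$ and then $\varepsilon\to0$. This gives
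$$J(\theta)-J(\theta')=\lim_{T\to\infty} J_T(\phi^\theta-\phi^{\theta'})/T\ge0.$$
Equality forces $G_\theta=G_{\theta'}$. It remains to show that this implies $\theta=\theta'$.

If $H\ne1/2$, apply Lemma 4.1 at both $\theta$ and $\theta'$. We get $A'=A$ and $(B'-B)B^\top=(B'-B)B'^\top=0$, whence $B'=B$.

If $H=1/2$, then $G_\theta=[I;-K](sI-F)^{-1}$ determines $F$ and $K$. The equation $F^\top V+VF+Q+K^\top K=0$ then determines $V$. Finally, $B=V^{-1}K^\top$ and $A=F+BK$. ∎

*The scalar example.* Let $\theta=(a,b)$. For $H=1/2$, $\mathcal I$ is the curve $a-bK(\theta)=a^*-b^*K(\theta)$. For every other $H$, it contains only $\theta^*$ and, if $a^*<0$, the point $(a^*,0)$.

## V. THE ADAPTIVE SCHEME

Let $\nu(\theta)=|\theta|+\operatorname{tr}V(\theta)$. Its sublevel sets are compact subsets of $\mathcal S$. Indeed, a limit of bounded Riccati solutions is a positive semidefinite solution, which is stabilizing because $Q\succ0$.

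Put $\gamma=\frac12-|d|$ and $t_0=2$, and use $u=0$ before $t_0$. At time $t_k$, choose $\theta_k$ to
$$\text{minimize }J(\theta)\quad\text{subject to}\quad
\theta\in\mathcal S,\quad |\nabla L_{t_k}(\theta)|\le\delta_{t_k},\quad \nu(\theta)\le1+\min_{\mathcal A_{t_k}\cap\mathcal S}\nu. \tag{V.1}$$
The feasible set is nonempty and compact. Ties are broken lexicographically.

On the epoch $[t_k,t_{k+1})$, apply the certainty-equivalence law
$$u_t=-K_kx_t-B_k^\top P_{\theta_k}\Big[x-x_0-\int_0^\cdot\theta_k\phi\,ds\Big]_t , \tag{V.2}$$
where the subscript $k$ denotes evaluation at $\theta_k$. The time $t_{k+1}$ is the first $t>t_k$ at which either $t$ is a power of 2 or
$$\det\Phi_t=r_{t_k}^\gamma\det\Phi_{t_k}. \tag{V.3}$$
For $H=1/2$, (V.2) is simply $u=-K_kx$. Write $\Delta_k=\theta^*-\theta_k$ and $I_j=[2^j,2^{j+1})$.

**Lemma 5.1.** For every $H\in(0,1)$ and $\theta^*\in\mathcal S$, the closed loop has a unique strong solution on $[0,\infty)$. Almost surely:

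(i) all feasible sets of (V.1) lie in one compact subset of $\mathcal S$;

(ii) the number of epochs in $I_j$ is bounded in $j$;

(iii) $r_T+\|\phi\|_T^2=O(T)$;

(iv) $\int_{t_k}^{t_{k+1}}|\phi-\bar\phi^{\theta_k}|^2dt=o(t_k)$.

*Proof. Step 1: construction.* The last factor in (V.2) equals $\bar p^{\theta_k}+\Pi_k(\Delta_k\phi)$. On each epoch, the closed loop is thus a linear Volterra equation with locally integrable kernel. It has a unique continuous adapted solution.

We check that $\psi$ is locally square integrable. This is clear for $d\le0$. For $d>0$, the operator $D^d$ maps each of $x$, $\bar p^{\theta_k}$ and $\Pi_k(\Delta_k\phi)$ into $L^2_{\rm loc}$. This follows, respectively, from (II.1) with Lemma 3.1(i), from (III.4), and from the boundedness of $s^d\Pi_k$. Lemma 3.1(ii) allows the epochs to be joined.

The solution is therefore defined up to $t_\infty=\lim t_k$. The update rule forces $r_{t_k}\to\infty$. By Lemma 3.2(ii), the minimum of $\nu$ in (V.1) is bounded in $k$, which proves (i).

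*Step 2: counting updates.* Fix $T\in[2,t_\infty)$ and write $r=r_T\ge T$. We have $\log\det\Phi_t\le(n+m)\log r_t$. Each update of type (V.3) therefore multiplies $\log\det\Phi$ by at least $1+\gamma/(n+m)$, and the first such update makes it at least $\gamma$. So there are at most $C\log\log r$ such updates by time $T$, and at most $C\log r$ epochs.

*Step 3: one epoch.* For $t_k\le T$, let $T_k=\min(t_{k+1},T)$. Since $\Phi$ is increasing, (V.3) implies $\Phi_{T_k}\preceq r_{t_k}^\gamma\Phi_{t_k}$. Lemma 3.2(i) then gives
$$\|\Delta_k\psi\|_{T_k}\le Cr^{\gamma/2}\log r. \tag{V.4}$$

Put $f_k=G_{\theta_k}(\Delta_k\phi)=(s^{-d}G_{\theta_k})(\Delta_k\psi)$. On epoch $k$, both $\phi$ and $\bar\phi^{\theta_k}+f_k$ solve the closed loop of model $\theta_k$ with disturbance $\xi+\int\Delta_k\phi$. Hence, on that epoch,
$$\phi=\bar\phi^{\theta_k}+f_k+g_k,\qquad g_k(t)=1_{\{t\ge t_k\}}\begin{bmatrix}I\\-K_k\end{bmatrix}e^{F_k(t-t_k)}c_k \tag{V.5}$$
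for some $c_k\in\mathbb R^n$. By (II.2), (II.5), (V.4) and Cauchy–Schwarz,
$$\|f_k\|_{T_k}+\|D^df_k\|_{T_k}\le CT^{|d|}r^{\gamma/2}\log r,\qquad\sup_{t\le T_k}|f_k(t)|\le Cr^{\gamma/2}\log r.$$
Also $\|g_k\|_T+\|D^dg_k\|_T\le C|c_k|$, because $s^d(sI-F_k)^{-1}$ has a square integrable kernel.

For $t_{k+1}\le T$, continuity of $x$ and (III.4) give
$$|c_{k+1}|\le Ce^{-c(t_{k+1}-t_k)}|c_k|+C\big(T^{1/4}+r^{\gamma/2}\log r\big).$$
Apart from a bounded number of early epochs, the coefficient of $|c_k|$ can exceed 1 only on an epoch adjacent to an update of type (V.3). By Step 2, every product of these coefficients is at most $C(\log r)^C$.

Since $|d|+\gamma/2=(1-\gamma)/2\ge1/4$, we conclude that
$$\|f_k+g_k\|_{T_k}+\|D^d(f_k+g_k)\|_{T_k}\le C(\log r)^Cr^{(1-\gamma)/2}. \tag{V.6}$$

*Step 4: summation.* Sum (V.5) over the epochs, using Lemma 3.1(ii), (III.4) and (V.6):
$$\|\phi\|_T+\|\psi\|_T\le C\sum_{t_k\le T}\sqrt{T_k}+C(\log r)^Cr^{(1-\gamma)/2}. \tag{V.7}$$
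It follows that $r\le C(\log r)^C(T+r^{1-\gamma})$, and so $r_T\le CT(\log T)^C$. Because $r_{t_k}\to\infty$, this proves $t_\infty=\infty$.

On $I_j$ we now have $1\le\det\Phi\le2^{Cj}$, while each update of type (V.3) multiplies the determinant by at least $2^{\gamma j}$. This proves (ii). The sum in (V.7) is consequently $O(\sqrt T)$, which gives (iii). Finally, (iv) follows from (V.6) with $T=t_{k+1}\le2t_k$. ∎

**Theorem 5.2.** For every $H\in(0,1)$ and every $\theta^*\in\mathcal S$, the scheme (V.1)–(V.3) satisfies
$$\theta_k\to\theta^*,\qquad J_T/T\to J(\theta^*)\qquad\text{a.s.}$$
By Lemma 2.1, no nonanticipating control has a smaller long-run cost, even if it knows $\theta^*$.

*Proof.* Select a longest epoch in each $I_j$. By Lemma 5.1(ii), the selected epochs satisfy $t_{k+1}-t_k\ge ct_k$. We first show that $\operatorname{diam}\mathcal A_{t_k}\to0$ along them.

Suppose instead that the diameter stays bounded below along a subsequence. Take a minimizer of $\nu$ on $\mathcal A_{t_k}\cap\mathcal S$. For a small fixed $\varepsilon>0$, the convex set $\mathcal A_{t_k}$ contains a second point at distance $\varepsilon$ from it. By Lemma 5.1(i) and uniform continuity of $\nu$, both points are feasible for (V.1). One of them, $\theta_k'$, is at distance at least $\varepsilon/2$ from $\theta_k$.

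Along a further subsequence, $\theta_k\to\theta$ and $\theta_k'\to\theta'$ in $\mathcal S$, with
$$\Delta:=\theta'-\theta\ne0,\qquad J(\theta')\ge J(\theta). \tag{V.8}$$
The bound (V.4) also holds with $\theta_k'$ in place of $\theta_k$. Together with (III.3) and Lemma 5.1(iii), this gives $\|\Delta h\phi\|_{t_{k+1}}^2=o(t_k)$.

By Lemma 5.1(iv) and (III.5), $\phi-\bar\phi^\theta$ has $L^2$ norm $o(\sqrt{t_k})$ on epoch $k$. Its norm before $t_k$ is $O(\sqrt{t_k})$, and the kernel of $h$ decays exponentially. Therefore
$$\int_{t_k+\sqrt{t_k}}^{t_{k+1}}|\Delta h\bar\phi^\theta|^2dt=o(t_k).$$
This interval has length at least $ct_k$. So (III.7) gives $\operatorname{tr}(\Delta W(\theta)\Delta^\top)=0$, that is, $\Delta G_\theta\equiv0$. Lemma 4.2 now contradicts (V.8).

Thus $\delta_{t_k}/\lambda_{\min}(\Phi_{t_k})\to0$ along the selected epochs. There is one in each $I_j$, $\Phi_t$ is increasing, and $\delta_t\sim(\log t)^2$. Hence $\operatorname{diam}\mathcal A_t\to0$ as $t\to\infty$. Lemma 3.2(ii) yields $\theta_k\to\theta^*$.

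For the cost, let $v=u+K^*x+B^{*\top}p^{\theta^*}$. The deviations from $\phi^{\theta^*}$ satisfy $\dot{\tilde x}=F^*\tilde x+B^*v$ and $\tilde u=v-K^*\tilde x$. Therefore
$$c\|v\|_T^2\le E_T\le C(1+\|v\|_T^2). \tag{V.9}$$
On epoch $k$,
$$v=(K^*-K_k)x+\big(B^{*\top}\bar p^{\theta^*}-B_k^\top\bar p^{\theta_k}\big)-B_k^\top\Pi_k(\Delta_k\phi)+B^{*\top}\big(p^{\theta^*}-\bar p^{\theta^*}\big).$$

Each of the first three terms has $L^2$ norm at most $C|\Delta_k|\sqrt{t_k}$ on the epoch. For the first two, use Lemmas 3.3 and 5.1(iii). For the third, note that $\Pi_k$ is bounded when $d\ge0$. When $d<0$, write $\Pi_k(\Delta_k\phi)=(s^{-d}\Pi_k)(\Delta_k\psi)$ and note that $s^{-d}\Pi_k$ is bounded.

The last term is controlled by (III.6). Hence
$$E_T\le C\log T+C\sum_{t_k\le T}t_k|\Delta_k|^2. \tag{V.10}$$
By consistency and Lemma 5.1(ii), this is $o(T)$. Lemma 2.1 completes the proof. ∎

**Theorem 5.3.** Let $H\ne1/2$, $\theta^*\in\mathcal S$ and $\operatorname{rank}B^*=m$. Then the same scheme satisfies, almost surely,
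$$|\theta_k-\theta^*|=O\Big(\sqrt{\frac{\log\log t_k}{t_k}}\Big),\qquad |R_T|=O(\log T).$$

*Proof.* Since $E_T=o(T)$, (II.3) gives $T^{-1}\int_0^T(h\phi)(h\phi)^\top dt\to W(\theta^*)$. This limit is positive definite by Lemma 4.1. By (III.3) and Lemma 5.1(iii),
$$ctI\preceq\Phi_t\preceq CtI.$$
For $t_k\in I_j$, (III.2) and the constraint in (V.1) now give
$$\sqrt{t_k}\,|\Delta_k|\le C\Big(j^22^{-j/2}+2^{-j/2}\sup_{t\le2^{j+1}}|N_t|+\sum_{i=0}^j2^{(i-j)/2}\|\rho\|_{L^2(I_i)}\Big). \tag{V.11}$$

Each entry of $N$ is a Brownian motion $\mathsf b$ run with a clock bounded by $Ct$. The sequences
$$2^{-j/2}\sup_{t\le2^j}|\mathsf b_t|\qquad\text{and}\qquad\|\rho\|_{L^2(I_j)}$$
are stationary and have Gaussian tails. So they are $O(\sqrt{\log j})$, which gives the estimation rate.

By Birkhoff's theorem, the sums of their first $j$ squares are $O(j)$. Young's convolution inequality gives the same bound for the last term of (V.11). With Lemma 5.1(ii), we obtain $\sum_{t_k\le T}t_k|\Delta_k|^2=O(\log T)$. Now apply (V.10) and Lemma 2.1. ∎

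For the converse, a *policy* is a nonanticipating rule that computes $u_t$ from the observed state and does not depend on $\theta$. We even allow it to know $H$ and the prehistory $(w_s)_{s\le0}$. For each $\theta\in\mathcal S$, we require a global strong solution with $u\in L^2_{\rm loc}$, pathwise unique up to any stopping time and jointly measurable in $(\theta,w)$.

A controller that also knew $\theta$ could use $u=-Kx-B^\top p^\theta$ and have bounded regret. The following loss is therefore due to the unknown parameter.

**Theorem 5.4.** Fix $H\in(0,1)$ and a policy. For Lebesgue almost every $\theta^*\in\mathcal S$,
$$\limsup_{T\to\infty}R_T/\log T>0\qquad\text{a.s.}$$

*Proof.* By the ergodic theorem, each interval $[T,2T]$ with $T\ge1$ contains a time at which $|y^{\theta^*}|\le C$. Since $E_T$ is nondecreasing, (II.8) shows that $\limsup R_T/\log T\le0$ implies $E_T=o(\log T)$. We show that the latter event is null.

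*Step 1: a Gaussian posterior.* We use the Bayesian embedding of Kumar [13]. Fix a controllable pair $(A_0,B)$ and put $\theta(a)=[A_0+aI,B]$. Let the true value $a$ be standard normal and independent of $w$.

Let $X=D^dx$, which is locally square integrable by (II.1) and Lemma 3.1(i). The controller observes
$$D^d\Big(x-x_0-\int\theta(0)\phi\,dt\Big)-\int\rho\,dt=a\int X\,dt+w.$$
By Girsanov's theorem and Bayes' formula, the law of $a$ given the observations up to $T$ is normal with variance $(1+\|X\|_T^2)^{-1}$.

The function $a\mapsto B^\top Z(a)$ is analytic and nonzero. It tends to 0 as $a\to-\infty$, since then $V=O(|a|^{-1})$ and $M/|a|\to I$. Its derivative therefore has isolated zeros. So almost all of $\mathbb R$ is covered by countably many compact intervals $U$ on each of which some entry of this derivative never vanishes.

Fix such a $U$, and let $\Omega_0=\{a\in U,\ E_T=o(\log T)\}$.

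*Step 2: information on $\Omega_0$.* Define $v$ as in (V.9). With all coefficients evaluated at $\theta(a)$,
$$x-\bar x=e^{Ft}x_0+(sI-F)^{-1}B\big(v-B^\top(p-\bar p)\big).$$
By (II.2), (III.6) and (V.9), we have $\|D^d(x-\bar x)\|_T=O(T^{|d|}\sqrt{\log T})$ on $\Omega_0$. Then (III.4) gives $\|X\|_T^2=O(T)$.

*Step 3: small regret reveals $a$.* For $b\in U$, put
$$v^b=u+K(b)x+B^\top\big(p^{\theta(b)}+(a-b)\Pi_{\theta(b)}x\big).$$
This process is observable: the bracket is the predictor of model $\theta(b)$, computed from the prehistory and that model's residuals. Also, $v^a=v$.

Let the superscript $[a,b]$ denote a divided difference along the line $\theta(\cdot)$, interpreted as a derivative when $b=a$. Then $v^b-v=(b-a)q^b$, where
$$q^b=K^{[a,b]}x+B^\top\int_0^\infty\kappa^{[a,b]}(\lambda)z^\lambda\,d\lambda-B^\top\Pi_{\theta(b)}x .$$

The kernel of $h(s)/(s+\lambda)$ has $L^1$ norm at most $C/(1+\lambda)$. So $h\Pi_{\theta(b)}$ has an integrable kernel, continuous in $b$ in the $L^1$ norm. On $\Omega_0$ we may therefore replace $x$ by $x^{\theta(a)}$ in $hq^b$, with $L^2$ error $o(\sqrt T)$. By (II.3),
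$$\frac1T\|hq^b\|_T^2\to\frac1{2\pi}\int_{\mathbb R}|\omega|^{-2d}\,|h\Lambda_b|^2(i\omega)\,d\omega,$$
where
$$\Lambda_b=K^{[a,b]}G^x_{\theta(a)}+B^\top\Pi^{[a,b]}-B^\top\Pi_{\theta(b)}G^x_{\theta(a)}.$$
The convergence is uniform on $U$, because (III.8) and smoothness in $b$ make the maps $b\mapsto T^{-1/2}hq^b\in L^2(0,T)$ equicontinuous.

As $s\to+\infty$,
$$G^x=s^{-1}I+O(s^{|d|-2}),\qquad \Pi=s^{-1}(s^dZ-V)+O(s^{|d|-2}),$$
and these expansions may be differentiated in $\theta$. Since $K=B^\top V$, it follows that $s^{1-d}\Lambda_b(s)\to(B^\top Z)^{[a,b]}\ne0$. The limit of $T^{-1}\|hq^b\|_T^2$ is thus positive and continuous on $U$. Hence $\|hq^b\|^2_{L^2(I_j)}\ge c2^j$ for all $b\in U$ and all large $j$.

Let $\hat a_j$ be the least minimizer of $\|hv^b\|_{L^2(I_j)}$ over $b\in U$. On $\Omega_0$, for large $j$,
$$2^j|\hat a_j-a|^2\le C\|hv\|_{L^2(I_j)}^2. \tag{V.12}$$

*Step 4: conclusion.* Put $\eta_j=(1+\|X\|^2_{2^{j+1}})^{1/2}|\hat a_j-a|$. Since $\hat a_j$ is observable at time $2^{j+1}$, Step 1 gives $\mathbb P(\eta_j\le\varepsilon)\le\varepsilon$ for every $\varepsilon>0$.

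On $\Omega_0$, Step 2, (V.9) and (V.12) give $\sum_{j\le\ell}\eta_j^2=o(\ell)$. So on $\Omega_0$ the fraction of indices $j\le\ell$ with $\eta_j\le\varepsilon$ tends to 1. Fatou's lemma yields $\mathbb P(\Omega_0)\le\varepsilon$, and hence $\mathbb P(\Omega_0)=0$.

The assertion therefore holds for almost every $a$ on each controllable line. Almost every pair is controllable, so Fubini's theorem finishes the proof. ∎
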